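# An Insertion Proof of Greedy Optimality for Average Precision SVMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a structural SVM for average precision requires repeatedly finding the ranking with the most violated constraint. Yue, Finley, Radlinski and Joachims proved that this ranking can be found by choosing the position of each non-relevant document separately. Their proof, like its later generalization, compares the choices made for different documents to show that they are compatible. We give a proof that needs no such comparison. Inserting the documents one at a time yields a lower bound on the objective that is exact precisely for compatible choices. Optimality and compatibility then follow together from one chain of inequalities. The proof is self-contained and allows arbitrary tie-breaking.

**Keywords:** Average Precision, Structural SVMs, Loss-Augmented Inference

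## 1. INTRODUCTION

Average precision is a standard measure of ranking quality, and structural SVMs [8] can minimize a convex upper bound on its loss. The training problem has one constraint per ranking, so a practical solver must find the most violated constraint without listing them all. Building on Joachims' method for ROC area [2], Yue et al. [9] gave a greedy algorithm for this task. Their main result (Theorem 2 of [9]) states that the positions it chooses independently for the non-relevant documents are correctly ordered and form an optimal ranking.

Later work has gone in two directions. The first keeps the greedy rule and evaluates it faster. Mohapatra et al. did this for average precision [3] and then for a larger class of losses [4]. The ordering property appears as Observation 2 of [4], whose authors describe their proofs as largely generalizations of those in [3, 9].

The second direction replaces the greedy rule. Song et al. [6] merge the relevant and non-relevant lists by dynamic programming. Their algorithm is easy to justify, but its correctness does not show that the positions can be chosen independently.

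This paper proves the theorem for the greedy rule itself. The argument of [9] first computes the objective for correctly ordered positions, and then proves separately that the greedy positions are correctly ordered. We carry out the first computation for *arbitrary* positions. This turns one equality into an inequality, and its direction makes the separate argument unnecessary.

The algorithm, the reduction to sorted lists (Observation 1) and the formula for correctly ordered positions are due to [9]. Our inequality is an instance of a classical idea of Edmonds [1] and Shapley [5]: the marginal gains of a submodular function along a fixed order give an additive lower bound that is exact on prefixes. Our contribution is to use this idea to shorten the correctness proof. None of these results is assumed below.

## 2. THE INFERENCE PROBLEM

Fix a query and a weight vector, so that every document has a real score. Let $a_1,\ldots,a_m$ be the relevant documents and $b_1,\ldots,b_n$ the non-relevant ones, where $m,n\ge1$. Index them so that their respective scores satisfy

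$$s_1\ge\cdots\ge s_m,\qquad t_1\ge\cdots\ge t_n .$$

A *ranking* $\mathbf y$ is a linear order of the documents. If the relevant documents occupy positions $p_1<\cdots<p_m$, its average precision loss is

$$\Delta(\mathbf y)=1-\frac1m\sum_{i=1}^m\frac{i}{p_i}.$$

The discriminant of [9] is $\frac1{mn}\sum_{i,j}y_{ij}(s_i-t_j)$, where $y_{ij}=+1$ if $a_i$ is ahead of $b_j$ and $y_{ij}=-1$ otherwise. In the true ranking, every $y_{ij}$ is $+1$. The most violated constraint belongs to the ranking that maximizes loss plus discriminant. After subtracting the discriminant of the true ranking, this objective is

$$H(\mathbf y)=\Delta(\mathbf y)+c\sum_{(i,j):\ b_j\text{ ahead of }a_i}(t_j-s_i),\tag{1}$$

with $c=2/(mn)$. Equation (5) of [9] is written with $c=2$, which corresponds to an unnormalized discriminant. We allow any $c>0$, so both versions are covered.

## 3. FINDING THE MOST VIOLATED CONSTRAINT

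### 3.1 The Greedy Algorithm

A *placement* is any vector $o\in\{1,\ldots,m+1\}^n$. It defines a ranking $\mathbf y(o)$ as follows. Start with the list $a_1,\ldots,a_m$. For $j=1,\ldots,n$ in turn, insert $b_j$ immediately ahead of $a_{o_j}$, or at the end of the list if $o_j=m+1$.

Call $o$ *ordered* if $o_1\le\cdots\le o_n$. The ordered placements give exactly the rankings in which both classes appear in index order. They are the feasible solutions of [9], and for them $\mathbf y(o)$ is the ranking encoded there, with equal scores ordered by index.

For $1\le k\le m+1$, define

$$\delta_j(k)=\sum_{i=k}^{m}\left[\frac{i}{m(i+j-1)(i+j)}+c\,(t_j-s_i)\right].\tag{2}$$

This is the quantity $\delta_j(k,m+1)$ of [9], since $\frac{j}{i+j}-\frac{j-1}{i+j-1}=\frac{i}{(i+j-1)(i+j)}$.

> **Algorithm 1** (Algorithm 2 of [9])
>
> 1. Index each class by descending score.
> 2. For each $j$, let $opt_j$ be any maximizer of $\delta_j$.
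> 3. Return $\mathbf y(opt)$.

Table 1 illustrates the idea of the proof. Take $m=1$, $n=2$ and all scores equal, so that $\delta_1(1)=1/2$ and $\delta_2(1)=1/6$. The sum that the algorithm maximizes agrees with $H$ on the three ordered placements, and *underestimates* $H$ on the remaining one.

| $o$ | $\mathbf y(o)$ | $\delta_1(o_1)+\delta_2(o_2)$ | $H(\mathbf y(o))$ |
|---|---|---|---|
| $(2,2)$ | $a_1\,b_1\,b_2$ | $0$ | $0$ |
| $(1,2)$ | $b_1\,a_1\,b_2$ | $1/2$ | $1/2$ |
| $(1,1)$ | $b_1\,b_2\,a_1$ | $2/3$ | $2/3$ |
| $(2,1)$ | $b_2\,a_1\,b_1$ | $1/6$ | $1/2$ |

**Table 1: All Placements for Three Documents**

### 3.2 Proof of Correctness

We begin with the reduction to sorted lists, which is also used in [4, 6, 9].

**Observation 1.** *Some ranking that maximizes $H$ has the form $\mathbf y(o^*)$ with $o^*$ ordered.*

*Proof.* Suppose two documents of the same class are out of index order, and swap them. The one moving up has score $u$, and the one moving down has score $v\le u$. The loss is unchanged. The sum in (1) gains $u-v\ge0$ for each document of the other class lying between them. Starting from any maximizer, finitely many such swaps sort both classes. □

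Next we follow the value of $H$ through the insertions.

**Lemma 1.** *Every placement $o$ satisfies*

$$H(\mathbf y(o))\ \ge\ \sum_{j=1}^n\delta_j(o_j),$$

*with equality if and only if $o$ is ordered.*

*Proof.* Evaluate (1) on each intermediate list, keeping $c$ fixed. On the initial list $a_1,\ldots,a_m$ its value is $0$. Inserting $b_j$ affects exactly the relevant documents $a_i$ with $i\ge o_j$. Each of them falls behind $b_j$ and moves from its current position $p$ to $p+1$. Its precision drops from $i/p$ to $i/(p+1)$, so it adds

$$\frac{i}{m\,p(p+1)}+c\,(t_j-s_i)\tag{3}$$

to $H$. Only $j-1$ non-relevant documents were inserted earlier, so

$$p\le i+j-1 .$$

Hence (3) is at least the term with index $i$ in (2), with equality exactly when $b_1,\ldots,b_{j-1}$ are all ahead of $a_i$. Summing over $j$ and $i\ge o_j$ gives the inequality.

Equality holds exactly when $o_l\le i$ whenever $l<j$ and $o_j\le i\le m$. This says that $o_l\le o_j$ whenever $l<j$ (a condition that is automatic if $o_j=m+1$). □

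Both parts of the theorem now follow at once.

**Theorem 1** (Theorem 2 of [9]). *However ties are broken, Algorithm 1 computes values with $opt_1\le\cdots\le opt_n$, and the ranking it returns maximizes $H$ over all rankings.*

*Proof.* Take $o^*$ from Observation 1. Then

$$H(\mathbf y(opt))\ \ge\ \sum_j\delta_j(opt_j)\ \ge\ \sum_j\delta_j(o^*_j)\ =\ H(\mathbf y(o^*))\ =\ \max_{\mathbf y}H(\mathbf y).\tag{4}$$

The first and third steps are Lemma 1, and the second is the definition of $opt_j$. Thus $\mathbf y(opt)$ is a maximizer and equality holds throughout. By Lemma 1, equality in the first step means that $opt$ is ordered. □

### 3.3 Running Time

For fixed $j$, the values $\delta_j(m+1),\ldots,\delta_j(1)$ are successive partial sums, so one pass finds $opt_j$. Given the scores, the total cost including the sorts is $O(m\log m+n\log n+mn)$, as in [9].

## 4. COMPARISON WITH PREVIOUS PROOFS

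### 4.1 Steps Removed

Table 2 sets our proof beside that of [9], whose plan is also followed in [4].

| Step | Yue et al. [9] | This paper |
|---|---|---|
| Sort within each class | Observation 1 | Observation 1 |
| Express $H$ through the $\delta_j$ | Equations (5)–(9) | Lemma 1 |
| Compare increments of $\delta_j$ and $\delta_{j+1}$ on every interval | Lemma 1 | Not needed |
| Rule out $opt_{j+1}<opt_j$ by contradiction | Proof of Theorem 2 | Not needed |
| Maximize term by term | Remark after (10) | Equation (4) |

**Table 2: Steps of the Two Proofs**

We never compare the subproblems of two different documents. In particular, the order of the scores is used only in Observation 1, and our Lemma 1 holds for unsorted scores too. In [9] that order is needed a second time, in inequality (12). The two omitted steps form a monotone comparative statics argument of the kind developed by Topkis [7], and we use no result of that kind.

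Both proofs rely on one numerical fact: $1/(p(p+1))$ decreases with $p$. It appears in [9] as inequality (11). Some such property of the loss is necessary. For example, let $m=1$, $n=2$ and $c(t_j-s_1)=-1/4$ for both $j$. Replace $\Delta$ by the loss that takes values $0,0,1$ when $a_1$ is in position $1,2,3$. The corresponding gains are $\delta_1(1)=-1/4$ and $\delta_2(1)=3/4$, so the greedy placement is $(2,1)$, which is neither ordered nor optimal.

### 4.2 Ties and Inexact Maximizers

The proof in [9] uses the strict inequality $\delta_j(k)<\delta_j(opt_j)$ for $k<opt_j$, which amounts to choosing the smallest maximizer. Theorem 1 needs no such convention.

The same argument also handles inexact choices, which need not be ordered.

**Corollary 1.** *If a placement $o$ satisfies $\delta_j(o_j)\ge\max_k\delta_j(k)-\epsilon_j$ for every $j$, then*

$$H(\mathbf y(o))\ \ge\ \max_{\mathbf y}H(\mathbf y)-\sum_j\epsilon_j .$$

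*Proof.* Equality in (4) gives $\max_{\mathbf y}H(\mathbf y)=\sum_j\max_k\delta_j(k)$. Now apply Lemma 1 to $o$. □

## 5. CONCLUSIONS AND FUTURE WORK

The correctness theorem of Yue et al. follows from a swap argument and a single insertion count. The separable objective never exceeds the true value of a placement, and it is exact at an optimal one. Maximizing it therefore gives an optimal ranking, and the ordering of the greedy positions is the equality case.

Our argument relies on binary relevance, since one class stays fixed while the other is inserted. It would be interesting to know whether a similar lower bound gives exact algorithms for graded relevance.
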